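# A Lower Bound for On-Line Learning That Holds for Every Superclass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maass and Turán (1992) pointed out that adding concepts to a class can make it much easier to learn with equivalence queries from the class itself. We study the limits of this effect for deterministic learners over finite domains, counting queries and not computation. We prove that a class of dual Vapnik-Chervonenkis dimension $m$ requires at least $\lfloor m/2\rfloor$ counterexamples, and that this is sharp for every $m$. The proof is topological, and the bound passes to all superclasses. Thus for every $d$ there is a class that can be learned with $d$ counterexamples to arbitrary hypotheses, while each of its superclasses requires $2^d-1$ counterexamples to its own hypotheses. Conversely, every class learnable with $d$ counterexamples to arbitrary hypotheses has a superclass learnable with $2^{O(d)}$ counterexamples to its own hypotheses, and with $O(d\log^2 d)$ queries if membership queries are also allowed. The previous upper bounds were $(d+1)^d$ and $O(d^2)$.

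**Keywords.** On-line learning, equivalence queries, lower bounds, dual VC-dimension, Borsuk-Ulam theorem

## 1. Introduction

Let $\mathrm{LC}(\mathcal C)$ be the number of counterexamples needed to learn a concept class $\mathcal C$ with hypotheses from $\mathcal C$. Let $\text{LC-ARB}(\mathcal C)$ be the number needed when arbitrary hypotheses are allowed. Maass and Turán (1992, Section 4) observed that LC, unlike LC-ARB, is not monotone. The singletons of an $n$-element domain require $n-1$ counterexamples, but one suffices after the empty set has been added to the class. They also noted that the known proofs of lower bounds exceeding LC-ARB all rest on a copy of the singletons.

This suggests that a gap between LC and LC-ARB might always be the result of a badly chosen class. Indeed, a standard way to learn a difficult class is to pass to a larger one that can be learned with its own hypotheses. Learning $k$-term DNF by $k$-CNF is a familiar example (Pitt & Valiant, 1988). We ask whether such a larger class always exists.

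The answer is negative, already for the class $\mathrm{VAR}_m$ of the $m$ Boolean variables over $\{0,1\}^m$. Here the halving algorithm needs only $\lfloor\log m\rfloor$ counterexamples. We show that *every* class containing these variables satisfies $\mathrm{LC}\ge\lfloor m/2\rfloor$. Adding the majority function attains this bound, and no further additions can improve it. Equivalently,

$$\mathrm{LC}(\mathcal C)\ge\left\lfloor \text{VC-dim}^*(\mathcal C)/2\right\rfloor$$

for every class $\mathcal C$, where $\text{VC-dim}^*$ is the dual Vapnik-Chervonenkis dimension. This lower bound is monotone, and it can be exponentially larger than LC-ARB.

We also determine how large a monotone lower bound can be in terms of $d=\text{LC-ARB}(\mathcal C)$. For equivalence queries the answer is $2^{\Theta(d)}$. For equivalence and membership queries it is at most $O(d\log^2 d)$. In the latter model Maass and Turán (1992, Theorem 6.8) proved the lower bound $d/\log(d+1)$, and Auer and Long (1999) improved it to $\Omega(d)$. Hence no monotone lower bound can exceed theirs by more than a polylogarithmic factor.

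The method of embedded singletons was developed into approximate fingerprints (Angluin, 1990) and the strong consistency dimension (Balcázar, Castro, Guijarro & Simon, 2002). Hanneke, Livni and Moran (2021) showed that the latter parameter and LC-ARB together determine LC up to a polynomial. The strong consistency dimension is not monotone, however. We know of no earlier lower bound that exceeds LC-ARB and holds for all superclasses.

The closest upper bounds are due to Chase and Freitag (2020). They embed $\mathcal C$ in the class of all sets that agree with some concept of $\mathcal C$ on any $d+1$ points. Their theorems show that this class can be learned from its own hypotheses with at most $(d+1)^d$ counterexamples, and with $O(d^2)$ queries if membership queries are allowed. The closest lower bound concerns a different kind of superclass. Chase, Chornomaz, Hanneke, Moran and Yehudayoff (2024) proved by a topological argument that an *extremal* class of VC-dimension $v$ has dual dimension at most $2v+1$. Our inequality has the same form, with LC in place of $v$, and it holds for all classes.

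Sections 2 and 3 contain the definitions. The lower bound is proved in Section 4 and applied in Section 5. In Section 6 we construct a superclass, and in Section 7 we give two learning algorithms for it. Sections 8 and 9 summarize the bounds and list open problems.

## 2. Learning models

Throughout, the domain $X$ is finite and concept classes $\mathcal C\subseteq 2^X$ are nonempty. We identify sets with their characteristic functions, write $[m]=\{1,\dots,m\}$, and take $\log$ to the base 2.

A deterministic learner has to identify a target $C_T\in\mathcal C$. A hypothesis $H\ne C_T$ is answered by a counterexample $x\in H\triangle C_T$ of the environment's choice. A membership query $x$ is answered by $C_T(x)$. The cost of a learner is the worst-case number of counterexamples and membership queries before it proposes $C_T$. The least possible cost is denoted by

- $\mathrm{LC}(\mathcal C)$, if only hypotheses from $\mathcal C$ are allowed;
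- $\text{LC-MEMB}(\mathcal C)$, if membership queries are allowed in addition;
- $\text{LC-ARB}(\mathcal C)$, if arbitrary hypotheses are allowed, but no membership queries.

We study the quantities

$$\text{LC-SUP}(\mathcal C):=\min\{\mathrm{LC}(\mathcal C')\mid \mathcal C\subseteq\mathcal C'\subseteq 2^X\},$$

$$\text{LC-MEMB-SUP}(\mathcal C):=\min\{\text{LC-MEMB}(\mathcal C')\mid \mathcal C\subseteq\mathcal C'\subseteq 2^X\}.$$

Note that every concept of $\mathcal C'$ is a possible target, and not merely a possible hypothesis. By definition, LC-SUP is the largest lower bound to LC that is monotone under inclusion, and likewise for LC-MEMB-SUP. In particular,

$$\text{LC-ARB}(\mathcal C)\le\text{LC-SUP}(\mathcal C)\le\mathrm{LC}(\mathcal C).$$

An *example* is a pair $s=(x,b)\in X\times\{0,1\}$, and its *opposite* is $\bar s=(x,1-b)$. A set $C$ *agrees* with $s$ if $C(x)=b$. We write $\mathcal C_s$ for the set of concepts in $\mathcal C$ that agree with $s$. A set $\sigma$ of examples is *consistent* with $\mathcal C$ if some concept in $\mathcal C$ agrees with all of them. We put $\bar\sigma=\{\bar s\mid s\in\sigma\}$.

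## 3. Combinatorial parameters

A *query tree* is a finite binary tree whose inner nodes are labelled by elements of $X$. Each set $F\subseteq X$ *reaches* one leaf, by following the edge $F(x)$ at each node labelled $x$.

Write $L(\mathcal C):=\text{LC-ARB}(\mathcal C)$. By Littlestone (1988), $L(\mathcal C)$ is the largest depth of a complete query tree in which every leaf is reached by a concept of $\mathcal C$. Thus $L$ is monotone and $\text{VC-dim}(\mathcal C)\le L(\mathcal C)\le\log|\mathcal C|$. Moreover,

$$\min\big(L(\mathcal C_s),L(\mathcal C_{\bar s})\big)\le L(\mathcal C)-1\quad\text{if }\mathcal C_s,\mathcal C_{\bar s}\neq\emptyset. \tag{1}$$

The *dual dimension* $\text{VC-dim}^*(\mathcal C)$ is the largest $m$ for which there are $C_1,\dots,C_m\in\mathcal C$ such that $(C_1(x),\dots,C_m(x))$ takes all $2^m$ values as $x$ ranges over $X$.

For $m\ge2$ let $\mathrm{VAR}_m$ consist of the sets $\{x\in\{0,1\}^m\mid x_i=1\}$, $i\in[m]$. More generally, $\mathrm{VAR}_{t,m}$ has domain $[t]\times\{0,1\}^m$ and concepts

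$$C_{\mathbf i}:=\{(j,x)\mid x_{i_j}=1\},\qquad \mathbf i=(i_1,\dots,i_t)\in[m]^t.$$

A class $\mathcal C$ *embeds* $\mathrm{VAR}_{t,m}$ if $[t]\times\{0,1\}^m$ can be identified with a subset $Y$ of its domain so that every $C_{\mathbf i}$ equals $C\cap Y$ for some $C\in\mathcal C$. This property passes to superclasses. A class embeds $\mathrm{VAR}_m=\mathrm{VAR}_{1,m}$ exactly when its dual dimension is at least $m$.

## 4. A lower bound for learning with equivalence queries

We begin with an improvement that enlarging the class does achieve. Clearly $\mathrm{LC}(\mathrm{VAR}_m)=m-1$, since the adversary can answer the $i$-th variable with the $i$-th unit vector.

**Proposition 4.1.** $\text{LC-SUP}(\mathrm{VAR}_{t,m})\le t\lfloor m/2\rfloor$.

*Proof.* For $t=1$ add the set $\mathrm{MAJ}=\{x\mid\sum_i x_i>m/2\}$ and use it as the first hypothesis. A counterexample leaves at most $\lfloor m/2\rfloor$ candidates, which are then tried in turn. This takes at most $\lfloor m/2\rfloor$ counterexamples altogether.

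For general $t$ take all sets whose $t$ slices belong to $\mathrm{VAR}_m\cup\{\mathrm{MAJ}\}$. Run one copy of this algorithm on each slice, passing each counterexample to the slice that contains it. □

It is tempting to add the majority of the remaining candidates as well, and so on. But each added hypothesis is also a new target. The following theorem shows that no choice of additions can succeed.

**Theorem 4.2.** *Let $t\ge1$ and $m\ge2$. If $\mathcal C$ embeds $\mathrm{VAR}_{t,m}$, then*

$$\mathrm{LC}(\mathcal C)\ge \frac{t(m-1)}2 .$$

The proof associates a simplicial complex with $\mathcal C$. A fast learner forces its homology to vanish in high dimensions, while an embedded $\mathrm{VAR}_{t,m}$ provides a sphere that prevents this.

The complex, and the sphere arising from the dual dimension, come from the work of Chornomaz, Moran and Waknine (2025) on spherical dimension; see also Frick, Hosseini and Vasileuski (2026). The new step is the connection with LC in Lemma 4.4. Its induction over links is standard in the study of Leray complexes (compare Kalai & Meshulam, 2006). Lemma 4.5 uses the homological proof of the Borsuk-Ulam theorem (Walker, 1983).

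**Lemma 4.3.** *Let $H$ be the first hypothesis of an optimal learner for $\mathcal V$ with hypotheses from $\mathcal V$. If $\mathcal V_s\ne\emptyset$, then $\mathrm{LC}(\mathcal V_s)\le\mathrm{LC}(\mathcal V)$. The inequality is strict if $H$ does not agree with $s$.*

*Proof.* Simulate the learner on a target in $\mathcal V_s$. If it proposes a hypothesis outside $\mathcal V_s$, supply $s$ as a counterexample without consulting the environment. Pass all other hypotheses to the environment. The simulated run is legal, so it contains at most $\mathrm{LC}(\mathcal V)$ counterexamples. If $H$ does not agree with $s$, the first of these costs nothing. □

A *complex* is a family of finite sets, called faces, that is closed under taking subsets. A *$k$-chain* is a sum modulo 2 of faces with $k+1$ elements, where the empty face is allowed. The boundary operator is the linear map given by $\partial\sigma=\sum_{s\in\sigma}(\sigma\setminus\{s\})$. A chain $z$ is a *cycle* if $\partial z=0$, and a *boundary* if $z=\partial w$ for some chain $w$ of the complex. If no face of $u$ contains $s$, let $s*u$ be obtained by adding $s$ to each face. Then $\partial(s*u)=u+s*\partial u$.

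We use two standard facts. In the complex of all subsets of a set, every $k$-cycle with $k\ge0$ is a boundary. In a triangulation of the sphere $S^{r-1}$, the same holds for $0\le k<r-1$.

For classes $\mathcal U,\mathcal V$ and a set $S$ of examples, define

$$\Delta(\mathcal U,\mathcal V,S):=\{\sigma\subseteq S\mid \sigma\text{ is consistent with }\mathcal U\text{ and }\bar\sigma\text{ is consistent with }\mathcal V\}.$$

**Lemma 4.4.** *If $k\ge\mathrm{LC}(\mathcal U)+\mathrm{LC}(\mathcal V)$, then every $k$-cycle of $\Delta(\mathcal U,\mathcal V,S)$ is a boundary.*

*Proof.* We use induction on $|S|$, simultaneously for all $\mathcal U,\mathcal V,k$. Let $H\in\mathcal U$ and $H'\in\mathcal V$ be the first hypotheses of optimal learners. If $H$ agrees with $s$ and $H'$ agrees with $\bar s$ for all $s\in S$, then every subset of $S$ is a face and we are done. Otherwise fix an $s\in S$ for which one of these conditions fails.

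Write the given cycle as $z=s*u+z'$, where no face of $u$ or $z'$ contains $s$. If $u=0$, apply the induction hypothesis to $S\setminus\{s\}$. If $u\neq0$, then $\mathcal U_s$ and $\mathcal V_{\bar s}$ are nonempty, and $u$ is a $(k-1)$-chain of

$$\Delta':=\Delta(\mathcal U_s,\mathcal V_{\bar s},S\setminus\{s\}).$$

The terms of $\partial z=0$ that contain $s$ show that $\partial u=0$. By Lemma 4.3 and the choice of $s$,

$$k-1\ge\mathrm{LC}(\mathcal U_s)+\mathrm{LC}(\mathcal V_{\bar s}).$$

Hence by induction $u=\partial w$ for a chain $w$ of $\Delta'$. Now $s*w$ is a chain of $\Delta(\mathcal U,\mathcal V,S)$, and

$$z+\partial(s*w)=z'+w.$$

The right side is a $k$-cycle of $\Delta(\mathcal U,\mathcal V,S\setminus\{s\})$. It is a boundary by induction, and therefore so is $z$. □

Put $\Delta(\mathcal C):=\Delta(\mathcal C,\mathcal C,X\times\{0,1\})$. This complex is closed under $\sigma\mapsto\bar\sigma$.

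**Lemma 4.5.** *Suppose that $\Delta(\mathcal C)$ has a subcomplex $\Sigma$ that triangulates $S^{r-1}$, $r\ge1$, and is closed under $\sigma\mapsto\bar\sigma$. Then $\mathrm{LC}(\mathcal C)\ge r/2$.*

*Proof.* Assume to the contrary that $r-1\ge2\,\mathrm{LC}(\mathcal C)$. Let $\rho$ be the linear map on chains given by $\rho\sigma=\sigma+\bar\sigma$. It commutes with $\partial$, and $\rho\rho=0$. No face contains both $s$ and $\bar s$, so the nonempty faces fall into pairs $\{\sigma,\bar\sigma\}$. Consequently, for $k\ge0$, every $k$-chain $c$ with $\rho c=0$ has the form $\rho e$.

We construct $k$-chains $c_k$ for all $k\ge0$ such that

$$\partial c_{k+1}=\rho c_k,$$

with $c_k$ in $\Sigma$ for $k\le r-1$. Let $c_0$ be a single vertex of $\Sigma$. Given $c_k$, the chain $\rho c_k$ is a cycle. For $k=0$ it consists of two vertices, and for $k\ge1$ we have $\partial\rho c_k=\rho\rho c_{k-1}=0$. If $k<r-1$, this cycle is a boundary in $\Sigma$. If $k\ge r-1$, it is a boundary in $\Delta(\mathcal C)$ by Lemma 4.4. In either case we obtain $c_{k+1}$.

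Call $k$ *good* if $c_k=\partial b+\rho e$ for some $(k+1)$-chain $b$ and $k$-chain $e$. The complex is finite, so for large $k$ we have $c_k=0$ and $k$ is good. If $c_{k+1}=\partial b+\rho e$, then

$$\rho c_k=\partial c_{k+1}=\rho\,\partial e.$$

Thus $c_k+\partial e=\rho e'$ for some $e'$, and $k$ is good as well. It follows that $0$ is good. But 0-chains of the forms $\partial b$ and $\rho e$ have an even number of vertices, whereas $c_0$ has one. □

*Proof of Theorem 4.2.* Identify $\{0,1\}^m$ with the subsets of $[m]$. For $j\in[t]$ and $\emptyset\ne I\subsetneq[m]$, define

$$s_{j,I}:=\begin{cases}((j,I),1)&\text{if }1\in I,\\ ((j,[m]\setminus I),0)&\text{if }1\notin I.\end{cases}$$

These examples are distinct, and $\overline{s_{j,I}}=s_{j,[m]\setminus I}$. The concept $C_{\mathbf i}$ agrees with $s_{j,I}$ exactly when $i_j\in I$.

Let $\Sigma$ consist of the sets $\sigma$ of these examples such that, for each $j$, the sets $I$ with $s_{j,I}\in\sigma$ are linearly ordered by inclusion. Then $\Sigma$ is closed under $\sigma\mapsto\bar\sigma$. Each $\sigma\in\Sigma$ is consistent with $\mathcal C$: choose $i_j$ in the smallest set occurring for $j$, or arbitrarily if none occurs. Hence $\Sigma\subseteq\Delta(\mathcal C)$.

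For a single $j$, the faces form the barycentric subdivision of the boundary of an $(m-1)$-simplex, which is a sphere $S^{m-2}$. The complex $\Sigma$ is the join of $t$ such spheres, so it triangulates $S^{t(m-1)-1}$ (see Matoušek, 2003). Lemma 4.5 completes the proof. □

## 5. Consequences for concrete concept classes

**Corollary 5.1.** *For every concept class $\mathcal C$,*

$$\mathrm{LC}(\mathcal C)\ge\text{LC-SUP}(\mathcal C)\ge\lfloor\text{VC-dim}^*(\mathcal C)/2\rfloor.$$

*Moreover, $\text{LC-SUP}(\mathrm{VAR}_m)=\lfloor m/2\rfloor$, and $\text{LC-SUP}(\mathrm{VAR}_{t,m})=t(m-1)/2$ for odd $m$.*

*Proof.* The bound is trivial for dual dimension less than 2. Otherwise apply Theorem 4.2 to each superclass, using $\lceil(m-1)/2\rceil=\lfloor m/2\rfloor$. The matching upper bounds are those of Proposition 4.1. □

The class $\mathrm{VAR}_m\cup\{\mathrm{MAJ}\}$ has dual dimension $m$ and learning complexity $\lfloor m/2\rfloor$. Thus the bound on LC is sharp for every value of the dual dimension.

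**Corollary 5.2.** *For every $d\ge1$ there is a class $\mathcal C$ with $\text{LC-ARB}(\mathcal C)=d$ and $\text{LC-SUP}(\mathcal C)=2^d-1$.*

*Proof.* Take $\mathrm{VAR}_m$ with $m=2^{d+1}-1$. It has fewer than $2^{d+1}$ concepts, so $L\le d$. For $j\in[d]$ consider the point whose $i$-th coordinate is the $j$-th lowest binary digit of $i$. These $d$ points are shattered, so $L\ge d$. Now apply Corollary 5.1. □

Next let $\mathcal C_{k,n}$ be the class of conjunctions of at most $k$ literals over $n$ variables. Maass and Turán (1992, Corollary 6.7) showed that $\Theta(k(1+\log(n/k)))$ equivalence and membership queries are needed and suffice for this class. Without membership queries, a linear dependence on $n$ persists in every superclass.

**Corollary 5.3.** *For $1\le k\le n$,*

$$\lfloor n/2\rfloor\le\text{LC-SUP}(\mathcal C_{k,n})\le n+1.$$

*Proof.* The class contains the $n$ variables. It is contained in the class of all conjunctions, which the standard elimination algorithm learns with at most $n+1$ counterexamples. □

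The case $t>1$ of Theorem 4.2 gives bounds exceeding $\log|X|$, which the dual dimension alone cannot do.

**Corollary 5.4.** *Let $n\ge4$ and $t=2^a$ for an integer $0\le a\le n/2$. Let $\mathcal T$ be the class of subsets of $\{0,1\}^n$ computed by Boolean decision trees with at most $2t$ leaves. Then*

$$\text{LC-ARB}(\mathcal T)=O(t\log n)\qquad\text{and}\qquad\text{LC-SUP}(\mathcal T)=\Omega(tn).$$

*Proof.* There are $n^{O(t)}$ such trees. Those that read the first $a$ variables and then one of the others form a copy of $\mathrm{VAR}_{t,n-a}$. □

## 6. Construction of a learnable superclass

We now show that the gap in Corollary 5.2 is the largest possible, up to a constant factor in the exponent. We also show that it almost disappears in the presence of membership queries. One superclass serves both purposes.

**Theorem 6.1.** *Let $\text{LC-ARB}(\mathcal C)=d\ge2$. There is a class $\mathcal C^+\supseteq\mathcal C$ over the same domain such that*

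a) $\text{LC-ARB}(\mathcal C^+)\le48d$,

b) $\mathrm{LC}(\mathcal C^+)\le2^{O(d)}$,

c) $\text{LC-MEMB}(\mathcal C^+)=O(d\log^2d)$.

*The implied constants are absolute.*

The idea is to add the outcome of every nearly unanimous vote among the concepts. Votes among the added sets must then be added too, and the amounts of dissent accumulate. We control this by an entropy-like function $\Phi$ with range $O(d)$, allowing a vote to have dissent proportional to its value of $\Phi$.

We first need a substitute for the cardinality of a class. It is a discounted version of the tree shatter function (see Bhaskar, 2021). Let $T\ge2$ and $\gamma=1-1/T$. For a weight function $a:2^X\to[0,\infty)$, the *value* of a query tree is

$$\sum_{\text{leaves }v}\gamma^{\mathrm{depth}(v)}\max\{a(F)\mid F\text{ reaches }v\},$$

where an empty maximum is 0. Let $W_T(a)$ be the largest value of a query tree.

This maximum exists. If all sets of positive weight that reach an inner node leave it by the same edge, we may replace the subtree at that node by the subtree below that edge without decreasing the value. Only finitely many trees have no such node, and we call them *reduced*.

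Write $w_T(\mathcal V):=W_T(\mathbf 1_{\mathcal V})$. Let $a_s$ be $a$ on the sets agreeing with $s$, and 0 elsewhere.

**Lemma 6.2.**

a) *$W_T$ is monotone, subadditive and positively homogeneous, and $W_T(a)\ge\max a$.*

b) *$W_T(a_s)+W_T(a_{\bar s})\le W_T(a)/\gamma$ for every example $s$.*

c) *$1\le w_T(\mathcal V)\le T^{L(\mathcal V)}$ for every nonempty class $\mathcal V$.*

*Proof.* Part a) is immediate. For b), attach optimal trees for $a_s$ and $a_{\bar s}$ to a root labelled by the point of $s$.

For the upper bound in c), use induction on the size of the tree, for all $\mathcal V$ at once. Put $\ell=L(\mathcal V)$. A single leaf has value 1. If the root does not split $\mathcal V$, the value is at most $\gamma T^\ell$. If it does, then by (1) the value is at most $\gamma(T^\ell+T^{\ell-1})\le T^\ell$. □

For the rest of the proof put $D:=24d$.

**Lemma 6.3.** *There is a concave function $\Phi$ from the probability distributions on $\mathcal C$ to $[0,D]$ with the following property. Suppose that for some $x\in X$,*

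$$\mu_y\{C\mid C(x)\ne y\}\le1/4\qquad(y=0,1).$$

*Then for all $\lambda\in[0,1]$,*

$$\Phi((1-\lambda)\mu_0+\lambda\mu_1)\ge(1-\lambda)\Phi(\mu_0)+\lambda\Phi(\mu_1)+\min(\lambda,1-\lambda).$$

*Proof.* Put $W=W_{16}$ and

$$\Phi(\mu):=6\inf_a\big(\log W(a)-\mathbb E_{C\sim\mu}\log a(C)\big),$$

where $a$ ranges over the functions that are positive on $\mathcal C$ and zero elsewhere. As an infimum of affine functions, $\Phi$ is concave. It is nonnegative by Lemma 6.2a). Taking $a=\mathbf 1_{\mathcal C}$ gives $\Phi\le6\log16^d=D$.

Let $\mu=(\mu_0+\mu_1)/2$. Given $a$, define

$$a^y:=\tfrac34a_{(x,y)}+\tfrac14a_{(x,1-y)}\qquad(y=0,1).$$

Lemma 6.2 gives $W(a^0)+W(a^1)\le\frac{16}{15}W(a)$. By concavity of the logarithm,

$$\tfrac12\big(\log W(a^0)+\log W(a^1)\big)\le\log W(a)+\log\tfrac8{15}\le\log W(a)-0.906.$$

The assumption on $\mu_y$ gives

$$\mathbb E_{\mu_y}\log a^y\ge\mathbb E_{\mu_y}\log a+\tfrac34\log\tfrac34+\tfrac14\log\tfrac14\ge\mathbb E_{\mu_y}\log a-0.812.$$

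Use $a^y$ in the definition of $\Phi(\mu_y)$, and then take the infimum over $a$. Since $6(0.906-0.812)>1/2$, we obtain

$$\tfrac12\big(\Phi(\mu_0)+\Phi(\mu_1)\big)\le\Phi(\mu)-\tfrac12.$$

For $\lambda\le1/2$, the claim follows by concavity from $(1-\lambda)\mu_0+\lambda\mu_1=(1-2\lambda)\mu_0+2\lambda\mu$. The other case is symmetric. □

We define $\mathcal C^+$ as the class of all $F\subseteq X$ for which there is a distribution $\mu$ on $\mathcal C$ with

$$\mu\{C\mid C(x)\ne F(x)\}\le\frac{\Phi(\mu)}{4D}\qquad\text{for all }x\in X. \tag{2}$$

Point masses show that $\mathcal C\subseteq\mathcal C^+$. Fix one such distribution $\mu_F$ for each $F\in\mathcal C^+$. For a distribution $\nu$ on $\mathcal C^+$, put

$$\mu_\nu:=\sum_F\nu(F)\mu_F,\qquad G(\nu):=\Phi(\mu_\nu)-\sum_F\nu(F)\Phi(\mu_F).$$

By Lemma 6.3, $0\le G(\nu)\le D$.

**Lemma 6.4.** *Let $\nu$ be a distribution on $\mathcal C^+$.*

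a) *If $H\subseteq X$ satisfies $\nu\{F\mid F(x)\ne H(x)\}\le G(\nu)/(4D)$ for all $x$, then $H\in\mathcal C^+$.*

b) *Let $\lambda=\nu\{F\mid F(x)=1\}\in(0,1)$, and let $\nu_y$ be $\nu$ conditioned on $F(x)=y$. Then*

$$G(\nu)\ge(1-\lambda)G(\nu_0)+\lambda G(\nu_1)+\min(\lambda,1-\lambda).$$

*Proof.* a) By (2), for every $x$,

$$\mu_\nu\{C\mid C(x)\ne H(x)\}\le\nu\{F\mid F(x)\neq H(x)\}+\sum_F\nu(F)\frac{\Phi(\mu_F)}{4D}\le\frac{\Phi(\mu_\nu)}{4D}.$$

b) The right side of (2) is at most $1/4$, so Lemma 6.3 applies to $\mu_{\nu_0}$ and $\mu_{\nu_1}$. Subtract $\sum_F\nu(F)\Phi(\mu_F)$ from both sides of its conclusion. □

*Proof of Theorem 6.1a).* Take a complete query tree of depth $L(\mathcal C^+)$ and one concept of $\mathcal C^+$ reaching each leaf. Let $\nu$ be uniform on these concepts. Applying Lemma 6.4b) at every inner node gives $L(\mathcal C^+)/2\le G(\nu)\le D$. □

## 7. Learning algorithms for the superclass

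For equivalence queries alone, the main step is to bound the strong consistency dimension of $\mathcal C^+$.

**Lemma 7.1.** *Every set of examples that is inconsistent with $\mathcal C^+$ has an inconsistent subset of size at most $K:=2(4e^2)^D$.*

*Proof.* Let $S$ be a minimal inconsistent set. For each $s\in S$ choose $F_s\in\mathcal C^+$ agreeing with all of $S\setminus\{s\}$. Then $F_s$ disagrees with $s$, so these concepts are distinct. For nonempty $P\subseteq S$, let $G_P$ be the value of $G$ at the uniform distribution on $\{F_p\mid p\in P\}$.

Define $\psi(g)=g\ln(4e^2D/g)$, with $\psi(0)=0$. Since $\psi'(g)=\ln(4eD/g)$, this function is increasing and concave on $[0,D]$. We prove by induction on $|P|$ that

$$\ln|P|\le\ln2+\psi(G_P). \tag{3}$$

This is clear for $|P|\le2$. For $|P|\ge3$, let $H$ be the pointwise majority of the $F_p$, $p\in P$, with ties broken arbitrarily. At most one of these concepts disagrees with any given example in $S$. Hence $H$ agrees with all of $S$, and so $H\notin\mathcal C^+$.

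By Lemma 6.4a) there is a point at which a fraction $\lambda$ of the $F_p$ disagree with $H$, where

$$\frac{G_P}{4D}<\lambda\le\frac12.$$

This point splits $P$ into parts $P'$ and $P''$ of sizes $\lambda|P|$ and $(1-\lambda)|P|$. Lemma 6.4b) gives

$$0\le\lambda G_{P'}+(1-\lambda)G_{P''}\le G_P-\lambda.$$

We use the estimate

$$\lambda\ln\frac1\lambda+(1-\lambda)\ln\frac1{1-\lambda}\le\lambda\ln\frac e\lambda. \tag{4}$$

Together with the induction hypothesis and the properties of $\psi$, it yields

$$\begin{aligned}\ln|P|&\le\lambda\ln|P'|+(1-\lambda)\ln|P''|+\lambda\ln(e/\lambda)\\&\le\ln2+\psi(G_P-\lambda)+\lambda\ln(e/\lambda)\\&\le\ln2+\psi(G_P)-\lambda\ln(4eD/G_P)+\lambda\ln(e/\lambda).\end{aligned}$$

The last two terms have a negative sum, because $\lambda>G_P/(4D)$. This proves (3). Taking $P=S$ gives $|S|\le2e^{\psi(D)}=K$. □

Part b) now follows from the $O(LK\log K)$ bound of Hanneke, Livni and Moran (2021). We include a short proof in our notation. In both algorithms, $\mathcal V$ denotes the set of concepts in $\mathcal C^+$ that agree with all answers received so far.

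*Proof of Theorem 6.1b).* Let $T=2K+1$ and $w=w_T$, so that $1/\gamma=1+1/(2K)$. Put

$$S:=\{s\mid w(\mathcal V_{\bar s})<w(\mathcal V)/K\}.$$

By subadditivity, at most $K$ of the classes $\mathcal V_{\bar s}$ with $s\in S$ cannot cover $\mathcal V$. Thus every subset of $S$ of size at most $K$ is consistent with $\mathcal C^+$. By Lemma 7.1 some $H\in\mathcal C^+$ agrees with all of $S$. The learner proposes $H$.

A counterexample yields an example $s$ that agrees with the target but not with $H$. Hence $s\notin S$, and Lemma 6.2b) gives

$$w(\mathcal V_s)\le\frac{w(\mathcal V)}\gamma-\frac{w(\mathcal V)}K=\Big(1-\frac1{2K}\Big)w(\mathcal V).$$

The weight starts at no more than $T^{2D}$ and never falls below 1. There are therefore at most $4KD\ln T=2^{O(d)}$ counterexamples. □

With membership queries we use the same weight, but with a much smaller $T$. We need to know that a class of large weight supports a distribution with a large value of $G$.

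**Lemma 7.2.** *Let $T\ge2$, $w=w_T$ and $\emptyset\ne\mathcal V\subseteq\mathcal C^+$. There is a distribution $\nu$ on $\mathcal V$ such that*

$$\nu(\mathcal U)\le\frac{w(\mathcal U)}{w(\mathcal V)}\ \text{ for all }\mathcal U\subseteq\mathcal V,\qquad\text{and}\qquad G(\nu)\ge\frac{\ln w(\mathcal V)}{\ln(eT)}.$$

*Proof.* Take a reduced tree of value $w(\mathcal V)$. For each leaf $v$ choose one concept of $\mathcal V$ reaching it, and give this concept probability $\gamma^{\mathrm{depth}(v)}/w(\mathcal V)$. Evaluating the same tree on $\mathbf 1_{\mathcal U}$ proves the first inequality.

For an inner node $u$, let $p_u$ be the probability of reaching $u$. Let $\lambda_u$ be the smaller of the conditional probabilities of its two children. Replace the subtree at $u$ by that of its more probable child. The contribution of this subtree to the value changes from $p_uw(\mathcal V)$ to $(1-\lambda_u)p_uw(\mathcal V)/\gamma$. Optimality therefore implies $\lambda_u\ge1-\gamma=1/T$.

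Repeated application of Lemma 6.4b) gives $G(\nu)\ge\sum_up_u\lambda_u$. Each atom of $\nu$ is at most $1/w(\mathcal V)$, so the entropy of $\nu$, in natural units, is at least $\ln w(\mathcal V)$. The chain rule for entropy and (4) now give

$$\ln w(\mathcal V)\le\sum_up_u\lambda_u\ln\frac e{\lambda_u}\le G(\nu)\ln(eT).\qquad\square$$

*Proof of Theorem 6.1c).* Put $T=D^3$, $w=w_T$ and $\Lambda=4D\ln(eT)$. As $D\ge48$, we have $T-1\ge5\Lambda$.

If $|\mathcal V|=1$, the target is known. Otherwise Lemma 6.2b), applied at a point that splits $\mathcal V$, shows that $w(\mathcal V)\ge2\gamma\ge3/2$. Hence $\ln w(\mathcal V)\ge2/5$. Let $\nu$ be given by Lemma 7.2 and put $\theta:=\ln w(\mathcal V)/\Lambda$. Then

$$\frac1\gamma-1=\frac1{T-1}\le\frac\theta2\qquad\text{and}\qquad\theta\le\frac{G(\nu)}{4D}\le\frac14.$$

The learner distinguishes two cases.

I. Some $x$ satisfies $w(\mathcal V_{(x,b)})\ge\theta w(\mathcal V)$ for both $b=0,1$. The learner asks the membership query $x$. By Lemma 6.2b), either answer leaves weight at most $(1/\gamma-\theta)w(\mathcal V)\le(1-\theta/2)w(\mathcal V)$.

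II. Otherwise, for every $x$ there is a value $H(x)$ with $w(\mathcal V_{(x,1-H(x))})<\theta w(\mathcal V)$. By Lemma 7.2,

$$\nu\{F\mid F(x)\ne H(x)\}<\theta\le G(\nu)/(4D)\quad\text{for all }x.$$

Thus $H\in\mathcal C^+$ by Lemma 6.4a), and the learner proposes $H$. A counterexample leaves weight less than $\theta w(\mathcal V)\le(1-\theta/2)w(\mathcal V)$.

In both cases $\ln w(\mathcal V)$ decreases by at least $\theta/2$. That is, it is multiplied by at most $1-1/(2\Lambda)$. It starts at no more than $2D\ln T$ and is at least $2/5$ while $|\mathcal V|\ge2$. The number of steps is therefore at most

$$1+2\Lambda\ln(5D\ln T)=O(d\log^2d).\qquad\square$$

## 8. Summary of the bounds

Table 1 shows the largest values of the two monotone complexity measures over all classes with $\text{LC-ARB}(\mathcal C)=d$. The earlier upper bounds follow from Chase and Freitag (2020). The lower bound $\Omega(d)$ is due to Auer and Long (1999) and holds for each individual class.

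*Table 1. Worst-case complexity of learning the best superclass.*

| | Earlier lower bound | Earlier upper bound | Lower bound here | Upper bound here |
|---|---|---|---|---|
| LC-SUP | $d$ | $(d+1)^d$ | $2^d-1$ | $2^{O(d)}$ |
| LC-MEMB-SUP | $\Omega(d)$ | $O(d^2)$ | unchanged | $O(d\log^2d)$ |

## 9. Some open problems

The constant in the exponent of Theorem 6.1b) is large, and we have not tried to optimize it. We do not know whether $\text{LC-SUP}(\mathcal C)\le2^d-1$ always holds. For membership queries, it remains open whether $\text{LC-MEMB-SUP}(\mathcal C)=O(d)$.

The class in Corollary 5.2 has a domain that is exponentially larger than the class. Is $\text{LC-SUP}(\mathcal C)$ always polynomial in $\log|\mathcal C|$ and $\log|X|$? Such a polynomial would have to be at least quadratic. Indeed, for $t=\lfloor m/\log m\rfloor$ the class $\mathrm{VAR}_{t,m}$ has $\log|\mathcal C|+\log|X|=O(m)$, while Theorem 4.2 gives $\text{LC-SUP}=\Omega(m^2/\log m)$.
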